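# Lifelong Bandit Optimization: Many Short Tasks Are as Good as One Long Task

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that solves many related bandit tasks should eventually perform as if it had been told their common kernel. We determine when this is possible. Let the kernel be an unknown member of an *arbitrary* family of $M$ kernels, and let an adaptive adversary choose tasks of $n$ rounds each. Let $T$ be the number of queries needed to optimize a *single* task to accuracy $n^{-1/2}$ without knowing the kernel. We give an algorithm that attains the known-kernel regret rate per task, plus a cost $\tilde O(T^2\,\mathrm{poly}(n)\log M)$ that is paid only once. It needs no beta-min, compatibility, diversity or dimension assumption, and $n$ may be far smaller than $T$. This yields a characterization: for kernels that are learnable when known, the oracle rate is reachable after polynomially many tasks if and only if one long task is solvable with polynomially many queries. We also show that the exponent $2$ is optimal.

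## 1 Introduction

Kernelized bandit algorithms are efficient when their kernel is well chosen, and experience with related tasks is a natural way to choose it. Schur et al. (2023) formalize this as *lifelong bandit optimization*: an agent faces a sequence of tasks with a shared unknown kernel, and competes with an oracle that knows it. Their algorithm, LiBO, pays a meta-learning cost logarithmic in the number of candidates. It requires the kernel to be a sparse sum of finite-dimensional kernels, every active component to be detectable, and uniformly random queries to be informative. They leave open the necessity of exploration and the treatment of richer feature classes. Behind both lies a basic question:

> For which families of kernels can a lifelong learner reach the oracle rate after a reasonable number of tasks?

One condition is clearly necessary. All tasks may be identical, so a lifelong learner must be able to solve one long task without knowing the kernel. It seems unlikely that this suffices. A single-task algorithm may make a long chain of adaptive queries to a fixed function. A lifelong learner loses the function after $n$ queries, and the next one may have the opposite sign or an unrelated maximizer. The learner must also match an oracle whose regret does not depend on the size of the family. Moreover, the kernel may be impossible to identify with polynomially many queries.

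We prove that the necessary condition is sufficient. The core is an inequality for one task: under every prior, some policy either attains the oracle rate or gains information about the kernel (Theorem 3.1). From it we obtain a lifelong algorithm whose meta-learning cost is logarithmic in the number of kernels, quadratic in the single-task sample complexity, and independent of the number of tasks (Theorem 4.1). This answers the question up to polynomial factors (Corollary 4.2), including for families where forced exploration from a fixed distribution fails. Lower bounds show that the quadratic dependence is optimal, that the required single-task accuracy is nearly optimal, and that the dependence on the number of kernels cannot be dropped (Theorem 5.1). Section 6 discusses related work.

## 2 Problem Statement

Let $\mathcal X$ be a finite action set of any size, for instance a fine discretization of a compact domain. We are given kernels $k_1,\dots,k_M$ with $k_j(x,x)\le 1$. Let $\mathcal H_j$ be the reproducing kernel Hilbert space of $k_j$, with unit ball $\mathcal F_j$ and feature map $\phi_j(x)=k_j(x,\cdot)$.

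An adversary fixes an unknown index $j^\star$. Before each task $s=1,\dots,m$, it chooses $f_s\in\mathcal F_{j^\star}$, possibly depending on the whole past. For $n\ge2$ rounds, the agent selects $x_{s,i}$ and observes $f_s(x_{s,i})+\xi_{s,i}$, with independent standard Gaussian noise. The *lifelong regret* is
$$
R(m,n)=\mathbb E\sum_{s=1}^m\sum_{i=1}^n\big(\max f_s-f_s(x_{s,i})\big).
$$

**The oracle rate.** Write $k[\mathbf x]$ for the kernel matrix of a tuple $\mathbf x$. Let $\mathcal N_j\subseteq\mathcal X$ be a smallest $n^{-1/2}$-net for the distance $\|\phi_j(x)-\phi_j(x')\|$. Define
$$
\gamma_j=\max\Big\{1,\max_{\mathbf x\in\mathcal X^n}\log\det(I+k_j[\mathbf x])\Big\},\qquad
\Lambda_j=1+\log|\mathcal N_j|,\qquad
R_j^\star(n)=\sqrt{n\gamma_j\Lambda_j}.
$$
Up to normalization, $\gamma_j$ is the maximum information gain (Srinivas et al., 2010). Up to logarithms, $R^\star_j(n)$ is the standard regret bound when $k_j$ is known (Valko et al., 2013; Camilleri et al., 2021). It is $O(r\sqrt n\log n)$ for kernels of rank $r$, and $O(\sqrt{n\gamma_j\log n})$ for Matérn kernels in fixed dimension. If the features have diameter bounded below, every algorithm that knows $k_j$ has worst-case regret $\Omega(\sqrt{n\gamma_j/\log n})$ (Ma and Scarlett, 2026).

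**One long task.** An *$\varepsilon$-solver* makes a fixed number of noisy queries to a function $f$ and returns an action $\hat x$. For every $f\in\bigcup_j\mathcal F_j$, it must satisfy $f(\hat x)\ge\max f-\varepsilon$ with probability at least $2/3$. It need not identify the kernel or have small cumulative regret. Let $T(\varepsilon)$ be the least number of queries of such a solver.

Throughout, $\lesssim$ hides universal constants. For a fixed $\varepsilon>0$ we write
$$
T=\max\{n,T(\varepsilon)\},\qquad Q=T^2\min\{T,\log(2|\mathcal X|)\},\qquad \bar\gamma=\max_j\gamma_j\le n .
$$

## 3 Meta-Learning from One Task

We first study a single task of length $n$. A *prior* $\mu$ is a distribution of a pair $(J,f)$ with $f\in\mathcal F_J$. A *policy* $\pi$ interacts with $f$ for $n$ rounds without seeing $J$. Its transcript $Z$ consists of its actions, observations and internal randomness. Let $\mathrm{Reg}(\pi,f)$ be its expected regret, and let $I_\pi(J;Z)$ be the mutual information between the kernel and the transcript.

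**Theorem 3.1 (Regret or information).** *For a sufficiently large universal constant $c$, set*
$$
B_j=c\big(R^\star_j(n)+n\varepsilon\sqrt{\gamma_j}\big),\qquad \beta=c\,n^4\bar\gamma^3\log^3(2n)\,Q .
$$
*For every family of kernels and every prior $\mu$, there is a policy $\pi$ with*
$$
\mathbb E_\mu\,\mathrm{Reg}(\pi,f)\le \mathbb E_\mu B_J+\beta\, I_\pi(J;Z).
$$

The proof is in Appendix B. To explain it, suppose that no policy gains much information about $J$. We must show that knowing $J$ is then of little use.

The product of two observations estimates $K_j(x,x')=\mathbb E[f(x)f(x')\mid J=j]$. Hence $K_J$ barely depends on $J$ at any fixed pair of actions. The danger is that each kernel has a few important actions of its own, which averaging over $J$ does not reveal.

We rule this out by running the solver on *fictitious* tasks. A Gaussian process with covariance $K_j$ typically lies in a constant multiple of $\mathcal F_j$, so the solver must succeed on it after rescaling. Its law is determined by second moments. Thus, if two queries cannot tell the kernels apart on real tasks, then $T$ adaptive queries cannot tell them apart on Gaussian tasks, up to a factor of about $T^2$ in information. The solver therefore finds uncertain actions without learning the kernel.

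Applied to a residual covariance, this argument shows that one design of $n/2$ queries serves most kernels at once. A second use of the solver shows that a pooled regression estimate has a nearly optimal maximizer. Thompson sampling toward that maximizer gives small cumulative regret.

**Comparison with Prior Work.** Kassraie et al. (2022) and Schur et al. (2023) recover the active components of the kernel, which requires them to be detectable. Theorem 3.1 asks for information only to the extent that its absence causes regret. It has the form of an information-ratio bound (Russo and Van Roy, 2016), but the large coefficient $\beta$ multiplies only the information about $J$. Information about the individual task, which must be acquired afresh each time, is charged at the oracle's price.

## 4 Lifelong Optimization with Arbitrary Kernels

The *Saddle-point Lifelong Optimizer* (SaLO) carries only a vector of weights over the kernels from one task to the next. A *strategy* is a pair $(\pi,U)$, where $\pi$ is a policy and $U(\cdot\mid Z)$ maps its transcript to a probability vector on $[M]$, with entries bounded away from zero. For weights $q$, define
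$$
\Psi_q(\pi,U;j,f)=\mathrm{Reg}(\pi,f)-B_j-\beta\,\mathbb E_{\pi,f}\log\frac{U(j\mid Z)}{q(j)} .
$$

**Algorithm 1 (SaLO).** Let $q_1$ be uniform. For $s=1,2,\dots$:

1. Choose $(\pi_s,U_s)$ such that $\Psi_{q_s}(\pi_s,U_s;j,f)\le2$ for all $j$ and all $f\in\mathcal F_j$.
2. Run $\pi_s$ on task $s$ and record the transcript $Z_s$.
3. Set $q_{s+1}=U_s(\cdot\mid Z_s)$.

This is the exploration-by-optimization template (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023), with an entire task as one decision. Liu et al. (2025) also use the template with weights on classes of models. The new ingredient is Theorem 3.1, which makes step 1 feasible. The algorithm needs an upper bound on $T(\varepsilon)$, but it never runs the solver.

### 4.1 Regret Bounds

**Theorem 4.1.** *For every family of kernels, every $n\ge2$ and every $\varepsilon>0$, SaLO is well defined. For every $j^\star$, every adversary and every $m$,*
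$$
R(m,n)\lesssim
\underbrace{m\,R^\star_{j^\star}(n)}_{\text{oracle rate}}
+\underbrace{mn\varepsilon\sqrt{\gamma_{j^\star}}}_{\text{solver accuracy}}
+\underbrace{n^4\bar\gamma^3\log^3(2n)\,Q\log M}_{\text{meta-learning}} .
$$
*For $\varepsilon=n^{-1/2}$, the second term is at most the first.*

Appendix C contains the proof. By minimax duality, any regret above $B_{j^\star}+2$ is matched by an expected increase in the logarithm of the true kernel's weight. This logarithm can increase by at most $\log M$ in total.

The terms that grow with $m$ involve only the true kernel, so the algorithm adapts to unknown rank or smoothness. Since $Q\le T^3$, the meta-learning cost can also be bounded independently of $|\mathcal X|$.

For the characterization, consider a sequence of families indexed by a size parameter $d$. We assume that the candidates have polynomial description length, and that each is learnable when known.

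**Corollary 4.2 (Characterization).** *Suppose $\log M\le\mathrm{poly}(d)$ and, for some fixed $\alpha>0$ and all $n$, $\max_j\gamma_j\Lambda_j\le\mathrm{poly}(d)\,n^{1-\alpha}$. The following are equivalent, where regret bounds must hold for all $j^\star$ and all adversaries.*

1. *One long task is solvable: $T(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)$ for all $\varepsilon\in(0,1]$.*
2. *The oracle rate is reachable: for every $n$, some algorithm has $R(m,n)\lesssim mR^\star_{j^\star}(n)$ for all $m\ge\mathrm{poly}(d,n)$.*
3. *Small average regret is reachable: for every $\varepsilon\in(0,1]$, some algorithm has $R(m,n)\le\varepsilon mn$ for some $m,n\le\mathrm{poly}(d,1/\varepsilon)$.*

In particular, if lifelong learning is possible at any polynomial rate, then it is possible at the oracle rate for every task length.

### 4.2 Forced Exploration

To apply Theorem 4.1, it suffices to describe a solver. Uniform exploration is one way to build it, as in the first two examples below.

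**Sparse kernels.** Let $\psi_1,\dots,\psi_p$ be bounded by one and orthogonal under the uniform distribution, with $\mathbb E\psi_i^2\ge z$. Let each candidate average at most $r$ of the kernels $\psi_i(x)\psi_i(x')$, as in Schur et al. (2023). Empirical correlations from $O(r^2\log(2p)/(z\varepsilon)^2)$ uniform queries estimate all coefficients to within $\varepsilon/(8r)$. Every consistent candidate function is within $\varepsilon/2$ of $f$, so its maximizer is $\varepsilon$-optimal. The oracle rate follows after $\mathrm{poly}(n,r,1/z,\log p)$ tasks, with no beta-min condition and even if $n<\log p$.

**Unknown variables and smoothness.** Let $\mathcal X$ be a product grid in $[0,1]^D$. Let each kernel depend on at most $r$ coordinates through an $L$-Lipschitz feature map, with $r$ and $L$ fixed. This covers Matérn kernels of varying smoothness above one. Sample uniformly from a subgrid of mesh $O(\varepsilon)$, and estimate all conditional means given $2r$ coordinates to within $\varepsilon/8$. Every consistent candidate function is then within $\varepsilon/4$ of $f$ on the subgrid. Hence $T(\varepsilon)=O(\varepsilon^{-2r-2}\log(2D/\varepsilon))$, and $\mathrm{poly}(n,\log D)\log M$ tasks suffice.

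**Hierarchical search.** Let $\mathcal X$ be a binary tree of depth $D$, in the spirit of Amin et al. (2011). For each leaf $j$, take the scalar feature equal to $\mathrm{depth}(x)/D$ on the path to $j$ and zero elsewhere. A solver descends by comparing children, and finally compares its leaf with the root. This gives $T(\varepsilon)=O(D^3\log(2D)/\varepsilon^2)$, so $\mathrm{poly}(n,D)$ tasks suffice even if $n\ll D$. In contrast, every fixed exploration distribution puts mass at most $2^{-D/2}$ on the lower half of some path. Forced exploration then needs exponentially many queries to observe that half at all.

## 5 Lower Bounds

The next theorem shows that the dependence on $T$, $\varepsilon$ and $M$ in Theorem 4.1 reflects real obstacles.

**Theorem 5.1.** *Let $n\ge2$. In each case below, there is a family with the stated properties on which every algorithm has worst-case regret $R(m,n)\ge mn/8$ in the stated range.*

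*(a) For $\delta\in(0,1/2]$: the kernels have rank one, $\Lambda_j\le3$, $\log M+\log|\mathcal X|\lesssim\log(1/\delta)$, and $T(\varepsilon)\lesssim(\delta\varepsilon)^{-2}\log^2(1/\delta)$ for all $\varepsilon\le1$. The range is $m\le\delta^{-4}/(8n^2)$.*

*(b) For $\varepsilon\le1$ and $r\varepsilon^2\ge16\log(2r)$: the kernels have rank at most $r$, $\Lambda_j+\log M\lesssim r$, and $T(\varepsilon)\lesssim n^2r^5$. The range is $mn\le e^{r\varepsilon^2/16}/4$.*

*(c) For $r\ge4$: the kernels have rank $r$, $\Lambda_j\lesssim r$, $\log M=2^r\log(2n)$, and $T(\varepsilon)\le\mathrm{poly}(n,r,1/\varepsilon)$ for all $\varepsilon\le 1$. The range is $mn\le e^{r/8}/2$.*

The constructions are in Appendix D.

In (a), fix a large $n$ and let $\delta\to0$. Then $T=\tilde O(\delta^{-2})$, while the regret exceeds the first two terms of Theorem 4.1 by $\Omega(\delta^{-4})$. The exponent $2$ is therefore optimal.

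In (b), take $n=r^3$ and $\varepsilon=(\log r)/\sqrt r$. The oracle rate is $o(n)$, yet the regret is linear for superpolynomially many tasks. Hence $\sqrt{\gamma_{j^\star}}$ in the second term cannot be replaced by a smaller power, even if the last term becomes any polynomial in $n$, $T$ and $\log M$. This resembles the amplification of misspecification in linear bandits (Lattimore et al., 2020).

In (c), the choice $n=r^3$ shows that a polynomial dependence on $\log M$ is needed.

## 6 Related Work

| | Candidate kernels | Tasks | Main condition | Eventual regret per task |
|---|---|---|---|---|
| Schur et al. (2023) | sparse sums | sequential | beta-min, compatibility | that of the base algorithm |
| Qin et al. (2022) | linear, rank $r$ | sequential | diversity, ellipsoid | $\tilde O(r\sqrt n)$ |
| Duong et al. (2024, 2026) | linear, rank $r$ in $\mathbb R^d$ | sequential | ellipsoid | $\tilde O(r\sqrt n+d^2)$ |
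| Lu et al. (2022) | any of rank $r$ | concurrent | eluder dimension $d_E$ | $\tilde O(\sqrt{nrd_E})$ |
| This work | any | sequential, adaptive | one long task is solvable | $O(R^\star_{j^\star}(n))$ |

Most theory for multi-task bandits concerns a shared linear subspace (Yang et al., 2021; Hu et al., 2021). Duong et al. (2024, 2026) remove task diversity in the sequential problem, and their bounds improve on independent learning when $n\gg d^2$. Lu et al. (2022) allow nonlinear features, but pay for the eluder dimension of the whole family in every task. That dimension is exponential in our tree example. Kassraie et al. (2023) select a feature map within one task at a cost logarithmic in $M$, given a well-conditioned exploration distribution. In their own settings, these specialized methods have much smaller meta-learning costs than our general bound.

Single-task learnability is studied through the decision-estimation coefficient (Foster et al., 2021, 2023) and by Hanneke and Wang (2024). Our Lemma B.1 uses the change-of-measure argument behind their lower bounds. Theorem 4.1 transfers any single-task upper bound for a union of kernel balls to the lifelong problem.

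Estimating second moments across tasks is a familiar device (Wang et al., 2018; Kong et al., 2020). Our use of a single-task solver on Gaussian surrogates with those moments is, to our knowledge, new. The passage from simple to cumulative regret builds on satisficing and compressed Thompson sampling (Russo and Van Roy, 2022; Dong and Van Roy, 2018).

## 7 Conclusion

Up to polynomial factors, reaching the known-kernel rate on many short adversarial tasks is as hard as solving one long task. The overhead is quadratic in the single-task sample complexity, and this exponent is optimal.

The result is statistical, and SaLO is not computationally efficient. Its guarantee holds in expectation, under Gaussian noise, and matches the oracle *rate* up to a constant rather than the exact regret of a given base algorithm. We have not optimized the polynomial in $n$. Finding the best polynomial, and an efficient reduction given an efficient solver, remain open.

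## A Auxiliary Lemmas

An unmarked norm of an element of $\mathcal H_j$ is its Hilbert norm.

**Lemma A.1.** *For probability measures $P,P'$, a real variable $W$, and a function $0\le\psi\le B$,*
$$
(\mathbb E_PW-\mathbb E_{P'}W)^2\le2(\mathbb E_PW^2+\mathbb E_{P'}W^2)\,\mathrm{KL}(P\|P'),\tag{A.1}
$$
$$
\mathbb E_P\psi\le2\,\mathbb E_{P'}\psi+B\,\mathrm{KL}(P\|P').\tag{A.2}
$$

*Proof.* For (A.1), factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, apply Cauchy–Schwarz, and use $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$. For (A.2), combine $\mathbb E_P[\psi/B]\le\mathrm{KL}+\log\mathbb E_{P'}e^{\psi/B}$ with $e^t\le1+2t$ on $[0,1]$. ∎

**Lemma A.2 (Decoupling).** *Let $(h,x)\in\mathcal H_j\times\mathcal X$ be random, and let $x'$ be a copy of $x$ independent of $(h,x)$. Then*
$$
(\mathbb E|h(x)|)^2\le2\gamma_j\big(\mathbb E h(x')^2+\mathbb E\|h\|^2/n\big).
$$

*Proof.* Let $G=\mathbb E[\phi_j(x)\otimes\phi_j(x)]$. Cauchy–Schwarz in the norm induced by $G+I/n$ gives the claim with $n\operatorname{tr}(G(I+nG)^{-1})$ in place of $2\gamma_j$.

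To bound this trace, take independent copies $x_1,\dots,x_n$ of $x$. Set $V_t=I+\sum_{i<t}\phi_j(x_i)\otimes\phi_j(x_i)$ and $v_t=\langle\phi_j(x_t),V_t^{-1}\phi_j(x_t)\rangle\le1$. Operator convexity of the inverse gives $\mathbb Ev_t\ge\operatorname{tr}(G(I+nG)^{-1})$. Finally,
$$
\sum_tv_t\le2\sum_t\log(1+v_t)=2\log\det V_{n+1}\le2\gamma_j.\qquad∎
$$

**Lemma A.3 (Gaussian envelope).** *Let $h$ be a centered Gaussian element of $\mathcal H_j$ with $\mathbb E\|h\|^2\le1$, and let $\sigma(x)^2=\mathbb Eh(x)^2$. There is a random variable $\Gamma$ with $\mathbb E\Gamma^2\le8\Lambda_j$ such that $|h(x)|\le\Gamma(\sigma(x)+n^{-1/2})$ for all $x$.*

*Proof.* Let $\Gamma_0=\max_{a\in\mathcal N_j}|h(a)|/\sigma(a)$, with $0/0=0$. A standard Gaussian $g$ has $\mathbb Ee^{g^2/4}=\sqrt2$, so $\mathbb E\Gamma_0^2\le4\log(\sqrt2|\mathcal N_j|)$. If $a$ is the net point nearest to $x$, then $|h(x)-h(a)|\le\|h\|n^{-1/2}$ and $\sigma(a)\le\sigma(x)+n^{-1/2}$. Take $\Gamma=\Gamma_0+\|h\|$. ∎

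The next lemma is the source of the factor $T^2$.

**Lemma A.4 (Adaptive queries to Gaussian processes).** *Let $J$ be a random index and let $C_j$ be covariance kernels with $\operatorname{Var}(C_J(x,x'))\le\eta$ for all $x,x'$. Fix an algorithm that makes $T$ noisy queries. Let $P_j$ and $\bar P$ be the laws of its transcript when the reward function is a centered Gaussian process with covariance $C_j$ and $\bar C=\mathbb EC_J$, respectively. Then*
$$
\mathbb E_J\,\mathrm{KL}(\bar P\|P_J)\le2Q\eta.
$$

*Proof.* Assume $\eta>0$ and condition on the internal randomness. The query sequence $\mathbf x$ is then a function of the observations $y\in\mathbb R^T$. The density of $P_j$ at $y$ equals the density of $N(0,A_j)$ at $y$, where $A_j=I+C_j[\mathbf x(y)]$. Put $\bar A=\mathbb E_JA_J$ and $\Delta_j=A_j-\bar A$. Then
$$
2\log\frac{d\bar P}{dP_j}(y)=y^\top(A_j^{-1}-\bar A^{-1})y+\log\det A_j-\log\det\bar A,
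$$
$$
A_j^{-1}-\bar A^{-1}=-\bar A^{-1}\Delta_j\bar A^{-1}+\bar A^{-1}\Delta_jA_j^{-1}\Delta_j\bar A^{-1}.
$$
Average over $J$ with $y$ fixed. The term linear in $\Delta_J$ vanishes, the determinants contribute at most zero by concavity, and $A_j^{-1}\preceq I$.

Let $\xi$ be the noise vector. Under $\bar P$, the Gaussian posterior formula gives $\mathbb E[\xi\mid y]=y-\bar C[\mathbf x]\bar A^{-1}y=\bar A^{-1}y$. Since each $\Delta_j$ is a function of $y$, Jensen's inequality yields
$$
2\,\mathbb E_J\mathrm{KL}(\bar P\|P_J)\le\bar{\mathbb E}\,\mathbb E_J\|\Delta_J\bar A^{-1}y\|^2\le\bar{\mathbb E}\,\mathbb E_J\|\Delta_J\xi\|^2.\tag{A.3}
$$
As $\mathbb E_J\|\Delta_J\|_F^2\le T^2\eta$ for every $y$, the right side is at most $T^3\eta$.

For the second bound, regard $S(x)=\sum_{t\le T}(C_J-\bar C)(x,x_t)\,\xi_t$ as a vector in $L^2(J)$. The right side of (A.3) is at most $T\,\bar{\mathbb E}\max_x\|S(x)\|^2$. For fixed $x$, the coefficients of the $\xi_t$ are predictable and have squared norm at most $\eta$. For vectors $u,v$ with $\|v\|^2\le\eta$ and $0<2\lambda\eta<1$, a Gaussian integral gives
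$$
\mathbb Ee^{\lambda\|u+v\xi_t\|^2}\le(1-2\lambda\eta)^{-1/2}\exp\Big(\frac{\lambda\|u\|^2}{1-2\lambda\eta}\Big).
$$
Iterating backward gives $\bar{\mathbb E}e^{\lambda\|S(x)\|^2}\le(1-2\lambda T\eta)^{-1/2}$ for $2\lambda T\eta<1$. With $\lambda=1/(4T\eta)$, we obtain $\bar{\mathbb E}\max_x\|S(x)\|^2\le4T\eta\log(\sqrt2|\mathcal X|)$. ∎

## B Regret or Information (Proof of Theorem 3.1)

### B.1 Two Consequences of a Solver

Fix an $\varepsilon$-solver that makes exactly $T$ queries. For a distribution $\rho$ on $\mathcal X$, write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm.

**Lemma B.1 (No hidden maximum).** *For every $g:\mathcal X\to\mathbb R$ and $\lambda>0$, there is a distribution $\rho$ such that every $u\in\bigcup_j\lambda\mathcal F_j$ satisfies*
$$
\max u\le\max g+\lambda\varepsilon+6\sqrt T\,\|u-g\|_\rho .
$$

*Proof.* By scaling, assume $\lambda=1$. Run the solver on $g$. Let $\rho_1$ be the average law of its queries, $\rho_2$ the law of its output, and $\rho=(\rho_1+\rho_2)/2$. Put $D=\|u-g\|_\rho$. The divergence from the transcript under $g$ to that under $u$ is $\frac T2\|u-g\|_{\rho_1}^2\le TD^2$.

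Suppose $TD^2\le2/9$. By Pinsker's inequality, $\rho_2$ gives mass at least $1/3$ to the $\varepsilon$-optimal actions of $u$. One of them satisfies $(u(x)-g(x))^2\le3\|u-g\|_{\rho_2}^2\le6D^2$, which proves the claim.

Otherwise $2\le5\sqrt TD$. Since $|u|\le1$, we get $\max u\le\mathbb E_\rho u+2\le\max g+D+5\sqrt TD$. ∎

**Lemma B.2 (No hidden variance).** *Let $J$ be a random index with $\Lambda_J\le\Lambda$. For each $j$, let $C_j$ be the covariance kernel of a centered Gaussian element $h_j\in\mathcal H_j$ with $\mathbb E\|h_j\|^2\le1$. If $\operatorname{Var}(C_J(x,x'))\le\eta$ for all $x,x'$, then*
$$
\mathbb E\max_xC_J(x,x)\lesssim\Lambda\Big(\max_x\mathbb EC_J(x,x)+\frac1n\Big)+\varepsilon^2+Q\eta .
$$

*Proof.* Write $\sigma_j(x)^2=C_j(x,x)$ and $\sigma_j^{\max}=\max_x\sigma_j(x)\le1$. Run the solver on $h_j/10$, and call the law of its transcript $P_j$.

We have $\|h_j\|\le10$ with probability at least $0.99$, and $\max h_j\ge\sigma_j^{\max}/2$ with probability at least $0.30$. So, with probability at least $0.29\cdot\frac23$, the output satisfies $h_j(\hat x)\ge\sigma^{\max}_j/2-10\varepsilon$. The variable $\Gamma$ of Lemma A.3 exceeds $15\sqrt\Lambda$ with probability at most $8/225$. Hence the event
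$$
E_j=\big\{\sigma_j^{\max}\le20\varepsilon+30\sqrt\Lambda\,(\sigma_j(\hat x)+n^{-1/2})\big\},
$$
which depends only on $\hat x$, has $P_j(E_j)\ge0.15$.

Let $\bar P$ be as in Lemma A.4, for the kernels $C_j/100$. If $\mathrm{KL}(\bar P\|P_j)\le0.02$, Pinsker's inequality gives $\bar P(E_j)\ge0.05$. If not, $(\sigma_j^{\max})^2\le50\,\mathrm{KL}(\bar P\|P_j)$. In both cases,
$$
(\sigma_j^{\max})^2\lesssim\varepsilon^2+\Lambda\big(\bar{\mathbb E}\,C_j(\hat x,\hat x)+1/n\big)+\mathrm{KL}(\bar P\|P_j).
$$
The law of $\hat x$ under $\bar P$ does not depend on $j$. Average over $J$ and apply Lemma A.4. ∎

### B.2 Simple Regret

For a prior $\mu$, let $\mathcal I=\mathcal I(\mu)=\sup_\pi I_\pi(J;Z)$. In this subsection and the next, assume that $\gamma_J\le\gamma$ and $\Lambda_J\le\Lambda\le n$ almost surely. Put $N=\lfloor n/2\rfloor$ and
$$
\mathcal E=\sqrt{\gamma\Lambda/n}+\varepsilon\sqrt\gamma+\sqrt{n^2\gamma^3Q\log(2n)\,\mathcal I}.
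$$

**Proposition B.3.** *There are $N$ fixed queries and a function $\hat x$ of their answers, both depending on $\mu$ but not on $J$, such that $\mathbb E[\max f-f(\hat x)]\lesssim\mathcal E$.*

*Proof.* **Step 1: second moments.** Let $\Sigma_j=\mathbb E[f\otimes f\mid J=j]$, an operator on $\mathcal H_j$ of trace at most one. Its kernel is $K_j(x,x')=\mathbb E[f(x)f(x')\mid J=j]$. The product of two observations at $x$ and $x'$ has conditional mean $K_J(x,x')$ and conditional second moment at most $4$. By (A.1),
$$
\operatorname{Var}(K_J(x,x'))\le16\,\mathcal I.\tag{B.1}
$$

**Step 2: the design.** Starting from $\Sigma_j^0=\Sigma_j$, define $\sigma_{j,t}^2(x)=\langle\phi_j(x),\Sigma_j^t\phi_j(x)\rangle$. Choose $z_t$ to maximize $\mathbb E\sigma_{J,t-1}^2(x)$, write $v_{j,t}=\sigma_{j,t-1}^2(z_t)$, and set
$$
\Sigma_j^t=\Sigma_j^{t-1}-\frac{\Sigma_j^{t-1}\phi_j(z_t)\otimes\Sigma_j^{t-1}\phi_j(z_t)}{v_{j,t}+1/\gamma}.
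$$
This is the covariance update of Gaussian process regression with the artificially small noise variance $1/\gamma$. The design $\mathbf z=(z_1,\dots,z_N)$ is deterministic.

We claim that $\sum_tv_{j,t}\le3$. For $v\ge0$,
$$
v=\frac{v^2}{v+1/\gamma}+\frac{v}{1+\gamma v}\le\frac{v^2}{v+1/\gamma}+\frac1\gamma\log(1+\gamma v).
$$
At $v=v_{j,t}$, the first term is at most $\operatorname{tr}\Sigma_j^{t-1}-\operatorname{tr}\Sigma_j^t$, because $\|\phi_j(z_t)\|\le1$. These terms sum to at most one. Let $\Phi:\mathcal H_j\to\mathbb R^N$ be evaluation at $\mathbf z$. The logarithms sum to
$$
\log\det(I+\gamma\Phi\Sigma_j\Phi^*)\le\log\det\big(I+\Phi(I+\gamma\Sigma_j)\Phi^*\big)\le\log\det(I+\gamma\Sigma_j)+\log\det(I+\Phi^*\Phi)\le2\gamma .
$$
This proves the claim. Let $C_j$ be the kernel of $\Sigma_j^N$. The variances decrease with $t$, so the greedy choice gives
$$
\max_x\mathbb EC_J(x,x)\le3/N\le9/n.\tag{B.2}
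$$

**Step 3: regression estimates.** Query the design and observe $y=f(\mathbf z)+\xi$, so that $\mathbb E\|y\|^2\le n$. Define
$$
w_j(x)=(K_j[\mathbf z]+I/\gamma)^{-1}K_j(\mathbf z,x),\qquad u_j(x)=w_j(x)^\top y .
$$
Then $u_j=W_jy\in\mathcal H_j$, where $W_j=\Sigma_j\Phi^*(K_j[\mathbf z]+I/\gamma)^{-1}$. Decompose $u_J=f-b+e$, with bias $b=f-W_Jf(\mathbf z)$ and noise $e=W_J\xi$. The regression identity
$$
\Sigma_j^N=(I-W_j\Phi)\Sigma_j(I-W_j\Phi)^*+W_jW_j^*/\gamma
$$
implies
$$
\mathbb E[b(x)^2\mid J]+\frac{\|w_J(x)\|^2}{\gamma}=C_J(x,x)\le1,\qquad
\mathbb E\Big[\|b\|^2+\frac{\|e\|^2}{\gamma}\,\Big|\,J\Big]\le1.\tag{B.3}
$$
In particular, $\mathbb E\|u_J\|\le3\sqrt\gamma$. Also $\operatorname{tr}(W_jW_j^*)\le\gamma$, so $\|u_J\|\le\sqrt\gamma\|y\|$.

Define $\tilde w,\tilde u,\tilde C$ by the same formulas from the pooled kernel $\tilde K=\mathbb EK_J$. The same identity gives $\|\tilde w(x)\|^2\le\gamma$. We choose $\hat x\in\arg\max\tilde u$.

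**Step 4: stability.** Fix $x,x'$. Let $\Delta$ be the matrix of $K_J-\tilde K$ with rows $(x,\mathbf z)$ and columns $(x',\mathbf z)$, and let $\Delta_{\mathbf z}$ consist of its last $N$ rows. By (B.1), $\mathbb E\|\Delta\|_F^2\le16n^2\mathcal I$. Put $a=(1,-w_J(x))$ and $\tilde a=(1,-\tilde w(x'))$, both of squared norm at most $2\gamma$. The linear equations defining $w_J$ and $\tilde w$ give
$$
C_J(x,x')-\tilde C(x,x')=a^\top\Delta\,\tilde a,\qquad
w_J(x')-\tilde w(x')=(K_J[\mathbf z]+I/\gamma)^{-1}\Delta_{\mathbf z}\,\tilde a .
$$
Consequently,
$$
\operatorname{Var}(C_J(x,x'))\lesssim n^2\gamma^2\mathcal I,\qquad
\mathbb E\|w_J(x')-\tilde w(x')\|^2\lesssim n^2\gamma^3\mathcal I.\tag{B.4}
$$
Now let $X$ be any action generated from $y$ and independent randomness. Then $I(J;X)\le\mathcal I$. Apply (A.2) to the law of $(J,X)$ and the product of its marginals, using $C_j(x,x)\le1$ and $\|w_j(x)-\tilde w(x)\|^2\le4\gamma$. With (B.2) and (B.4), this gives
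$$
\mathbb EC_J(X,X)\lesssim1/n+\mathcal I,\qquad
\mathbb E\|w_J(X)-\tilde w(X)\|^2\lesssim n^2\gamma^3\mathcal I.\tag{B.5}
$$

**Step 5: bias and noise.** Conditionally on $J$, apply Lemma A.2 to $b$ and a maximizer of $|b|$. By (B.3) and Jensen's inequality,
$$
(\mathbb E\|b\|_\infty)^2\le2\gamma\big(\mathbb E\max_xC_J(x,x)+1/n\big).
$$
Lemma B.2 applies because $\operatorname{tr}\Sigma_j^N\le1$. With (B.2) and (B.4), it gives $\mathbb E\|b\|_\infty\lesssim\mathcal E$.

Conditionally on $J$, Lemma A.3 applies to $e/\sqrt\gamma$, whose variance at $x$ is at most $C_J(x,x)$. Cauchy–Schwarz, (B.5) and $\Lambda\le n$ give
$$
\mathbb E|e(\hat x)|\lesssim\sqrt{\gamma\Lambda(1/n+\mathcal I)}\lesssim\mathcal E.
$$

**Step 6: the pooled maximizer.** Given $y$, apply Lemma B.1 to $g=\tilde u$ at the scales $\lambda_i=2^{-i}\sqrt\gamma\|y\|$, for $0\le i\le\lceil\log_2n\rceil$. Let $\rho$ be the average of the resulting distributions, which depends only on $y$. The smallest scale with $\lambda_i\ge\|u_J\|$ is at most $2\|u_J\|+\sqrt\gamma\|y\|/n$, and so has mean at most $7\sqrt\gamma$. Therefore
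$$
\mathbb E\max u_J-\mathbb E\tilde u(\hat x)\lesssim\varepsilon\sqrt\gamma+\sqrt{T\log(2n)}\;\mathbb E\|u_J-\tilde u\|_\rho .
$$
We have $|u_J(x)-\tilde u(x)|\le\|y\|\,\|w_J(x)-\tilde w(x)\|$. By Cauchy–Schwarz and (B.5), both $\mathbb E\|u_J-\tilde u\|_\rho$ and $\mathbb E|u_J(\hat x)-\tilde u(\hat x)|$ are $\lesssim\sqrt{n^3\gamma^3\mathcal I}$. Since $nT\lesssim Q$,
$$
\mathbb E[\max u_J-u_J(\hat x)]\lesssim\mathcal E.
$$

Finally, let $x^\star$ maximize $f$. The noise is independent of $(J,f)$, so $\mathbb Ee(x^\star)=0$. Since $f=u_J+b-e$,
$$
\mathbb E[f(x^\star)-f(\hat x)]\le\mathbb E[\max u_J-u_J(\hat x)]+2\,\mathbb E\|b\|_\infty+\mathbb E|e(\hat x)|\lesssim\mathcal E.\qquad∎
$$

### B.3 Cumulative Regret

**Proposition B.4.** *There is a policy with $\mathbb E_\mu\mathrm{Reg}(\pi,f)\lesssim n\mathcal E$.*

*Proof.* Let $\hat x$ be the output of Proposition B.3 in a hypothetical experiment on the same $f$, with independent noise. The policy does not perform this experiment. In round $t\le N$, given its history $H_t$ of earlier rounds, it draws $x_t$ from $p_t=\mathrm{Law}(\hat x\mid H_t)$.

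Let $p_t^J=\mathrm{Law}(\hat x\mid H_t,J)$ and $\kappa_t=\mathrm{KL}(p_t^J\|p_t)$. Another policy can generate $(H_t,\hat x)$ with at most $2N\le n$ queries. Hence
$$
\mathbb E\kappa_t=I(J;\hat x\mid H_t)\le\mathcal I.
$$

Write $\mathbb E_t$ for expectation given $(H_t,J)$. Let $a\in\mathcal N_J$ be the net point nearest to $\hat x$, and set
$$
g=\mathbb E_tf,\qquad h=\mathbb E_t[f\mid a]-g,\qquad\psi_t(x)=\mathbb E_th(x)^2\le1 .
$$
Both $f$ and $g+h$ lie in $\mathcal F_J$. Moving from $\hat x$ to $a$ and back gives
$$
\mathbb E_tf(\hat x)\le\mathbb E_t(g+h)(\hat x)+2n^{-1/2}.
$$
Given $(H_t,J)$, the action $x_t$ is independent of $(f,\hat x)$. By Pinsker's inequality, $\mathbb E_tf(x_t)=\mathbb E_tg(x_t)\ge\mathbb E_tg(\hat x)-\sqrt{2\kappa_t}$. Since $\mathbb E_t\|h\|^2\le1$, Lemma A.2 followed by (A.2) yields
$$
\mathbb E_t[f(\hat x)-f(x_t)]\le\sqrt{2\gamma\big(2\,\mathbb E_t\psi_t(x_t)+\kappa_t+1/n\big)}+2n^{-1/2}+\sqrt{2\kappa_t}.
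$$
The observation $y_t$ has conditional second moment at most $2$. So (A.1) gives $\mathbb E\psi_t(x_t)\le8\,I(a;x_t,y_t\mid H_t,J)$. By the chain rule, these informations sum to at most the entropy of $a$ given $J$, which is at most $\Lambda$. Cauchy–Schwarz now gives
$$
\sum_{t\le N}\mathbb E[f(\hat x)-f(x_t)]\lesssim\sqrt{n\gamma\Lambda}+n\sqrt{\gamma\mathcal I}\lesssim n\mathcal E .
$$
By Proposition B.3, the same bound holds with $\max f$ in place of $f(\hat x)$. Run this procedure twice, discarding the history in between. If $n$ is odd, the remaining round costs at most $2$. ∎

### B.4 Adapting to the True Kernel

*Proof of Theorem 3.1.* Group the indices with $\Lambda_j\le n$ by the pair $(\lceil\log_2\gamma_j\rceil,\lceil\log_2\Lambda_j\rceil)$, and put all remaining indices in one further group. There are $L\lesssim\log^2(2n)$ groups of positive probability. Let $p_\ell$ be the probability of group $\ell$, and let $\mu_\ell$ be the conditional prior. The group is a function of $J$, so the chain rule gives $p_\ell\,\mathcal I(\mu_\ell)\le\mathcal I=\mathcal I(\mu)$.

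Let $\pi_\ell$ be the policy of Proposition B.4 for $\mu_\ell$, with $\gamma$ and $\Lambda$ the maxima over the group. In the further group any policy will do, because $2n\le2R_j^\star(n)$ there. For $c$ large enough,
$$
\sum_\ell p_\ell\,\mathbb E_{\mu_\ell}\mathrm{Reg}(\pi_\ell,f)\le\tfrac12\mathbb EB_J+O\Big(\sqrt{Ln^4\bar\gamma^3Q\log(2n)\,\mathcal I}\Big),
$$
where we used $\sum_\ell\sqrt{p_\ell}\le\sqrt L$.

The agent does not know the group, so it plays $\pi_\ell$ with probability $p_\ell$. The total observed reward has second moment at most $2n^2$. The divergence between the transcripts of $\pi_\ell$ under $\mu_\ell$ and under $\mu$ is at most $\mathcal I/p_\ell$. By (A.1), the two expected rewards differ by at most $n\sqrt{8\mathcal I/p_\ell}$. Also $\sum_\ell p_\ell\,\mathbb E_{\mu_\ell}\max f=\mathbb E_\mu\max f$. Thus the regret of the mixture under $\mu$ exceeds the last display by at most $n\sqrt{8L\mathcal I}$. For $c$ large enough, it is at most $\frac12\mathbb EB_J+\sqrt{\beta\mathcal I}$.

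Finally, with probability $n^{-1/2}$, play instead a policy whose information is at least $\mathcal I/2$. The resulting policy $\pi$ has $\mathcal I\le2\sqrt n\,I_\pi(J;Z)$, and its regret is at most
$$
\tfrac12\mathbb EB_J+2\sqrt n+\sqrt{2\sqrt n\,\beta I_\pi(J;Z)}\le\tfrac12\mathbb EB_J+3\sqrt n+\beta I_\pi(J;Z).
$$
For $c\ge6$ we have $3\sqrt n\le B_j/2$, which completes the proof. ∎

## C Lifelong Analysis (Proof of Theorem 4.1)

We use a special case of Sion's (1958) theorem. For a bilinear, separately continuous function on a product of two convex sets, one of which is compact, the infimum and the supremum can be exchanged.

*Proof of Theorem 4.1.* Fix positive weights $q$. The set $\Theta=\{(j,f):f\in\mathcal F_j\}$ is compact. For each strategy, $\Psi_q$ is continuous on $\Theta$, because $\log U$ is bounded and the transcript law is continuous in $f$ in total variation. These functions form a convex set, since we can randomize between two strategies and record the choice in $Z$. The priors on $\Theta$ form a weakly compact convex set. Hence
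$$
\inf_{\pi,U}\max_{(j,f)\in\Theta}\Psi_q=\sup_\mu\inf_{\pi,U}\mathbb E_\mu\Psi_q .
$$
Given $\mu$, take $\pi$ from Theorem 3.1 and set
$$
U(j\mid Z)=e^{-1/\beta}\,\mathbb P(J=j\mid Z)+(1-e^{-1/\beta})\,q(j).
$$
With $\mu_J$ denoting the marginal law of $J$,
$$
\mathbb E\log\frac{U(J\mid Z)}{q(J)}\ge I_\pi(J;Z)+\mathrm{KL}(\mu_J\|q)-\frac1\beta .
$$
So $\mathbb E_\mu\Psi_q\le1$, and some strategy has $\Psi_q\le3/2$ on all of $\Theta$. The same strategy has $\Psi_{q'}\le2$ for all $q'$ near $q$. A countable cover by such neighborhoods gives a measurable choice in step 1.

Let $D_s=-\log q_s(j^\star)\ge0$. Conditionally on the past and on $f_s$, step 1 gives
$$
\mathrm{Reg}(\pi_s,f_s)+\beta\,\mathbb E[D_{s+1}\mid\text{past},f_s]\le B_{j^\star}+2+\beta D_s .
$$
Take expectations and sum over $s$. Since $D_1=\log M$, we obtain $R(m,n)\le m(B_{j^\star}+2)+\beta\log M$. ∎

*Proof of Corollary 4.2.* For $1\Rightarrow2$, apply Theorem 4.1 with $\varepsilon=n^{-1/2}$, using $Q\le T^3$ and $\bar\gamma\le n$.

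For $2\Rightarrow3$, note that $R_j^\star(n)/n\le\mathrm{poly}(d)\,n^{-\alpha/2}$, and take $n$ polynomially large.

For $3\Rightarrow1$, run the lifelong algorithm with every task equal to $f$, and return one of its $mn$ actions uniformly at random. The expected gap is at most $\varepsilon$. Markov's inequality gives $T(3\varepsilon)\le mn$. ∎

## D Lower Bounds (Proof of Theorem 5.1)

We specify each kernel by a Euclidean feature map, so that $\mathcal F_j=\{\langle\theta,\phi_j(\cdot)\rangle:\|\theta\|\le1\}$. The bounds on $\Lambda_j$ follow by counting distinct feature vectors. The true index $J$ is uniform. We repeatedly use one fact: if two environments differ only on a set of actions, then the probability of ever playing in that set is the same in both.

### D.1 Quadratically Many Tasks

Let $D=\lceil4\log_2(1/\delta)\rceil+1$ and $\mathcal X=[D]\sqcup\{0,1\}^D$. For each nonzero $j\in\{0,1\}^D$, set $\phi_j(i)=\delta j_i$ for $i\in[D]$, and $\phi_j(v)=\mathbf 1\{v=j\}$ for $v\in\{0,1\}^D$. Then $M\ge\delta^{-4}$.

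*Solver.* Query each $i\in[D]$ exactly $\lceil8\log(6D)/(\delta\varepsilon)^2\rceil$ times. With probability at least $2/3$, all sample means have error below $\delta\varepsilon/2$. Return the vector $v$ that marks the means above $\delta\varepsilon/2$. If $\theta>\varepsilon$, then $v=j$. If $\theta\le0$, then $v=0$, which is optimal. In the remaining case every action is $\varepsilon$-optimal.

*Regret.* Let the $\theta_s$ be independent uniform signs. Let $P_j$ be the transcript law after the mean of action $j$ is set to zero, and let $P_0$ be the law when all means are zero. Within one task, let $c_t$ equal $\phi_j(x_t)$ if $x_t\in[D]$ and zero otherwise, and put $S=\sum_tc_ty_t$. The conditional likelihood ratio of this task is $\cosh(S)\exp(-\frac12\sum_tc_t^2)$.

Under $P_0$, we have $\mathbb ES^2=\mathbb E\sum_tc_t^2$. Expanding one increment at a time gives $\mathbb ES^4\le3n^2\delta^4$. Since $\log\cosh S\ge S^2/2-S^4/12$, the chain rule yields
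$$
\mathrm{KL}(P_0\|P_j)\le mn^2\delta^4/4\le1/32 .
$$
Under $P_0$, action $J$ is played with probability at most $mn/M\le1/8$. By Pinsker's inequality, it is played in the true environment with probability at most $1/4$. So, for each $s$, with probability at least $1/4$ we have $\theta_s=1$ and action $J$ is never played. The task then costs at least $(1-\delta)n\ge n/2$. ∎

### D.2 The Accuracy of the Solver

Let $k=\lfloor r\varepsilon^2/(16\log(2r))\rfloor\ge1$ and $\delta=1/(2nr)\le\varepsilon$. There is a set $\mathcal U\subseteq\{\pm r^{-1/2}\}^r$ whose uniform distribution has $k$-wise independent uniform signs, with
$$
|\mathcal U|\le(2r)^k\le e^{r\varepsilon^2/16}.
$$
To obtain it, evaluate the polynomials of degree below $k$ at $r$ points of a binary field of size less than $2r$, and keep one bit of each value.

For $j\in\{\pm1\}^r$, let $\mathcal U_j$ be the coordinatewise product of $j$ with $\mathcal U$. Let $V$ be a finite $\varepsilon/8$-net of the unit ball that contains $\{\pm r^{-1/2}\}^r$, and let $\mathcal X=[r]\sqcup V$. For $v\in V$, let $u_j(v)$ maximize $\langle u,v\rangle$ over $u\in\mathcal U_j$. Call $v$ *active* if this maximum is at least $\varepsilon/2$. Set $\phi_j(i)=\delta e_i$. Set $\phi_j(v)=u_j(v)$ for active $v$, and $\phi_j(v)=0$ otherwise.

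*Solver.* Use $O(r^2/(\delta\varepsilon)^2)=O(n^2r^5)$ queries in $[r]$ to estimate $\theta$ to within $\varepsilon/8$. Project onto the ball and return the nearest $v\in V$, so that $\|v-\theta\|\le\varepsilon/4$. Let $\omega=\max_{u\in\mathcal U_j}\langle u,\theta\rangle$, and note that $\max f\le\max\{\delta,\omega\}$. If $v$ is active, then $f(v)\ge\max\{0,\omega-\varepsilon/2\}$. If not, $f(v)=0$ and $\omega\le3\varepsilon/4$. In both cases $v$ is $\varepsilon$-optimal.

*Regret.* Draw the $\theta_s$ independently and uniformly from $\mathcal U_J$, so that $\max f_s=1$. Let $P_j$ be the transcript law after all means on $V$ are set to zero. Define $P_0$ in the same way, but with $\theta_s$ uniform on $\{\pm r^{-1/2}\}^r$.

The laws $N(\pm\delta r^{-1/2},1)$ have total variation distance at most $\delta$. They can thus be written as $(1-\delta)\nu+\delta\nu_\pm$ with a common $\nu$. A query can therefore be simulated by reading one sign of $\theta_s$ with probability $\delta$, and reading nothing otherwise. By $k$-wise independence, $P_j$ and $P_0$ can be coupled to agree until some task needs more than $k$ reads. Hence
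$$
\mathrm{TV}(P_j,P_0)\le m(n\delta)^{k+1}\le m\,e^{-r\varepsilon^2/16}.
$$
By Hoeffding's inequality, a fixed $v$ is active with probability at most $|\mathcal U|e^{-r\varepsilon^2/8}\le e^{-r\varepsilon^2/16}$ over $J$. So an active action is ever played with probability at most $2mn\,e^{-r\varepsilon^2/16}\le1/2$. Otherwise every round costs at least $1-\delta\ge1/2$. ∎

### D.3 The Number of Kernels

Let $\mathcal U=\{\pm r^{-1/2}\}^r$ and $\mathcal X=[r]\sqcup(\mathcal U\times[2n])$. Index the kernels by labelings $j:\mathcal U\to[2n]$. Set $\phi_j(i)=e_i$ and $\phi_j(u,b)=u\,\mathbf 1\{b=j(u)\}$.

*Solver.* Estimate $\theta$ to within $\varepsilon/4$ using the actions in $[r]$. Let $u\in\mathcal U$ have the largest inner product with the estimate. One of the $r+2n$ actions $i$ and $(u,b)$ is then $\varepsilon/2$-optimal. Estimate their means to within $\varepsilon/4$ and return the best.

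*Regret.* Draw the $\theta_s$ independently and uniformly from $\mathcal U$, so that $\max f_s=1$. In task $s$, call $u$ *close* if $\langle u,\theta_s\rangle>1/2$. By Hoeffding's inequality, with probability at least $1-mn\,e^{-r/8}\ge1/2$, no vertex queried in an earlier task is close.

Conditionally on such a past and on $\theta_s$, the labels of the close vertices are independent and uniform. Compare with the environment in which all actions at close vertices have mean zero. The $n$ queries then hit a correctly labeled close vertex with probability at most $n/(2n)=1/2$. Every other action has mean at most $1/2$, since $r\ge4$. The expected regret of task $s$ is therefore at least $n/8$. ∎
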